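# Exact Order of the Fidelity in the Strong Converse for Quantum State Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal fidelity of quantum state merging at a given net entanglement cost up to a constant factor. The result holds for independent finite-dimensional sources at every blocklength and every cost, and for every class of protocols between one-way LOCC and PPT channels. The constant depends only on the smallest nonzero eigenvalue of the single-copy marginals of the receiver and the reference. For an i.i.d. source at a fixed rate below the conditional entropy, the fidelity is $\Theta(n^{-\kappa}e^{-nE})$, where $E$ is the strong converse exponent of Berta, Cheng, Rubboli, and Tomamichel. The power $\kappa$ is determined by the optimal Rényi order and by whether two commutators of a tilted state vanish. We also extend the exponent of one-way merging to all pure states on separable Hilbert spaces.

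## I. Introduction

In quantum state merging, Alice and Bob hold the parts $A$ and $B$ of a pure state $\psi_{ABR}$. Bob must end up with both parts, and the state shared with the reference $R$ must stay intact. Classical communication is free, and the resource counted is the net entanglement consumed. Horodecki, Oppenheim, and Winter showed that its optimal rate is the conditional entropy $H(A|B)_\psi$ [1].

Below this rate, the optimal squared fidelity $F_n$ for $n$ copies tends to zero exponentially [2]; see also [3]. Berta, Cheng, Rubboli, and Tomamichel found the exponent [4, Theorem 3.1]. For finite-dimensional states and one-way protocols of cost rate $r$,

$$
\lim_{n\to\infty}-\frac1n\ln F_n=E_{\rm sc}(r):=\max_{\alpha\in[1,2]}\frac{2(\alpha-1)}{\alpha}\Big[H^\uparrow_{\alpha,\alpha/2}(A|B)_\psi-r\Big].\tag{1}
$$

Later work obtained the exponent when communication is limited instead of entanglement [5–7]. Equation (1) leaves a factor $e^{o(n)}$ undetermined, so it does not describe the fidelity at rates that approach $H(A|B)_\psi$ as $n$ grows. In the classical theory, such factors are given by the Bahadur–Rao theorem [8] and by refined strong converses [9]. We know of no corresponding result for the merging of general quantum states.

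Here we determine the fidelity itself up to a constant factor. Let $\alpha$ be optimal in (1), and put $\theta=2(\alpha-1)/\alpha$ and $\delta=\min\{\theta,1-\theta\}$. For every finite-dimensional $\psi$, we prove

$$
F_n\asymp\frac{(1+\delta\sqrt{nW_R})^{1-\theta}\,(1+\delta\sqrt{nW_B})^{\theta}}{(1+\delta\sqrt{nV})^2}\;e^{-nE_{\rm sc}(r)},\tag{2}
$$

with constants independent of both $n$ and $r$. Here $V$ is the conditional information variance of a tilted state $\zeta_{ABR}$, and $W_R,W_B$ are two of its Wigner–Yanase skew informations [10]. The same formula holds with two-way communication and with PPT channels. It extends to independent sources that are not identically distributed. At a fixed rate it gives $F_n=\Theta(n^{-\kappa}e^{-nE_{\rm sc}(r)})$, with $\kappa$ as in Table I.

| Optimal order | $[\zeta_{AB},\zeta_B]$ | $[\zeta_{AR},\zeta_R]$ | $\kappa$ |
|---|---|---|---|
| $1<\alpha<2$ | nonzero | nonzero | $1/2$ |
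| $1<\alpha<2$ | zero | nonzero | $1/\alpha$ |
| $1<\alpha<2$ | nonzero | zero | $3/2-1/\alpha$ |
| $1<\alpha<2$ | zero | zero | $1$ |
| $\alpha=2$ | arbitrary | arbitrary | $0$ |

*Table I. The power $\kappa$ for a finite-dimensional i.i.d. source at a fixed rate $r<H(A|B)_\psi$.*

For the converse, we write the partially smoothed quantity of [4, 11] as the squared norm in a sum of two trace-class spaces. A partial-transpose argument in the style of Rains [12] shows that it bounds every PPT protocol. We then split the source according to the value of an information density and estimate the trace norm of each piece.

For achievability, a measurement with random phases attains the same quantity within a constant. This step is the noncommutative Khintchine inequality [13], and we follow its proof by Haagerup and Musat [14]. George, Berta, and Tomamichel use a related pair of norms, and a constant-factor rounding, for the communication cost [5]. We then construct a test vector for the norm from a fourth-moment estimate and the contraction of Datta and Renner [15].

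The main new work is the evaluation of the norm. The operators involved do not commute, and pinching them loses polynomial factors, which are what we want to find. We instead expand functions of the information density in Fourier modes. The resulting traces factor over the copies, and the skew informations control their decay.

Section II introduces the norms, the tilted state, and the auxiliary estimates. Section III states the main theorem. Sections IV and V prove the converse and achievability, and Section VI concludes. Appendix A treats the exponent in infinite dimensions.

## II. Entropic quantities and preliminaries

### A. Notation and norms

Outside Appendix A, all spaces are finite-dimensional. Logarithms are natural and identity factors are omitted. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants. Matrices carry the Hilbert–Schmidt inner product.

For a vector $v$ on $ABR$, we write $v_R$, $v_B$, and so on for the marginals of $|v\rangle\langle v|$. Set $\|v\|_{p,R}=\|v_R^{1/2}\|_p$ and $\|v\|_{p,B}=\|v_B^{1/2}\|_p$. These are the Schatten norms of the coefficient matrix of $v$ across the cuts $R:AB$ and $B:AR$. They are invariant under local unitaries and do not increase under local contractions. For $q\in\mathbb R$, define the norm

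$$
\begin{aligned}
N_q(v)&=\min_{v=v_0+v_1}\big\{\|v_0\|_{1,R}+e^{-q/2}\|v_1\|_{1,B}\big\}\\
&=\max\big\{|\langle y|v\rangle|:\ \|y\|_{\infty,R}\le1,\ \|y\|_{\infty,B}\le e^{-q/2}\big\}.
\end{aligned}\tag{3}
$$

The equality is the usual duality between sums and intersections of normed spaces. We call the vectors $y$ in (3) *feasible*. The function $N_q(v)$ is nonincreasing in $q$, and $e^{q/2}N_q(v)$ is nondecreasing.

### B. Rényi entropies and the tilted state

Let $\psi_{ABR}$ be pure, and restrict $B$ and $R$ to the supports of its marginals. For $\theta\in[0,1]$, put

$$
x=\psi_R^{1/2}\psi,\qquad Q_\theta=\inf_{\sigma_R,\omega_B}\langle x|\sigma_R^{\theta-1}\omega_B^{-\theta}|x\rangle,\tag{4}
$$

where the infimum is over invertible states. For $M>0$ and $0<s\le1$, Hölder's inequality and its equality condition give

$$
\min_\omega\operatorname{Tr}M\omega^{-s}=\big(\operatorname{Tr}M^{1/(1+s)}\big)^{1+s},\quad\text{attained only at }\omega\propto M^{1/(1+s)}.\tag{5}
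$$

Minimizing over $\omega_B$ in (4) therefore yields, for $\theta>0$,

$$
Q_\theta=\inf_{\sigma_R}\Big(\operatorname{Tr}\big(\psi_{AR}^{1/2}\psi_R^{1/2}\sigma_R^{\theta-1}\psi_R^{1/2}\psi_{AR}^{1/2}\big)^{1/(1+\theta)}\Big)^{1+\theta}.
$$

So $\theta^{-1}\ln Q_\theta$ is the club-sandwiched conditional entropy of order $1/(1+\theta)$ used in [4]. Its duality relation [16, 17], stated in [4, Proposition 2.4], reads

$$
\ln Q_\theta=-\theta H^\uparrow_{\alpha,\alpha/2}(A|B)_\psi,\qquad\theta=\frac{2(\alpha-1)}\alpha,\tag{6}
$$

where $H^\uparrow_{\alpha,z}(A|B)_\rho=\sup_{\omega_B}\frac1{1-\alpha}\ln\operatorname{Tr}\big(\rho_{AB}^{\alpha/2z}\omega_B^{(1-\alpha)/z}\rho_{AB}^{\alpha/2z}\big)^z$. We use (6) only to identify our exponent with (1). Multiplicativity of $Q_\theta$ is known [16], but we also need the form of the optimizers.

**Lemma 2.1 (Tilted state).** *For each $\theta\in[0,1]$, there is a unique unit vector $\zeta$ with invertible $\zeta_R,\zeta_B$ such that*

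$$
x=c\,\zeta_R^{(1-\theta)/2}\zeta_B^{\theta/2}\,\zeta\quad\text{for some }c>0.\tag{7}
$$

*The pair $(\zeta_R,\zeta_B)$ attains (4), and $c^2=Q_\theta$. Both $\zeta$ and $Q_\theta$ factor over tensor products. If $\psi_R,\psi_B\ge\mu I$, then $\zeta_R,\zeta_B\ge\mu^3I$. The function $Q_\theta$ is continuous in $\theta$.*

*Proof.* For $\theta=0$, (7) gives $x_R=c^2\zeta_R^2$, so its only solution is $\zeta=\psi$. For $\theta=1$, the only solution is likewise $\zeta\propto x_B^{-1/4}x$. In both cases optimality follows from (5).

Let $0<\theta<1$. The operator $G=\sigma^{1-\theta}\otimes\omega^\theta$ is jointly concave in $(\sigma,\omega)$ [18], so the smooth function $\langle x|G^{-1}|x\rangle$ is jointly convex. It diverges at the boundary because $x_R,x_B>0$. Hence it has a minimizer.

Given a pair $(\sigma,\omega)$, let $\zeta$ be $G^{-1/2}x$ normalized. By (5), $\omega$ is optimal for fixed $\sigma$ exactly when $\zeta_B=\omega$. Likewise, $\sigma$ is optimal for fixed $\omega$ exactly when $\zeta_R=\sigma$. Smoothness and convexity then show that the solutions of (7) correspond exactly to the minimizers, and that $c^2=Q_\theta$.

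Suppose $G_1,G_2$ come from two minimizers. Concavity gives $\langle x|(\frac12G_1+\frac12G_2)^{-1}|x\rangle\ge Q_\theta$. Since
$$\langle x|G^{-1}|x\rangle=\max_y\{2\operatorname{Re}\langle y|x\rangle-\langle y|G|y\rangle\},$$
the maximizer $y$ for the average is also the maximizer for $G_1$ and for $G_2$. Thus $y=G_1^{-1}x=G_2^{-1}x$. The partial traces of $|y\rangle\langle x|$ onto $R$ and $B$ are $Q_\theta\sigma$ and $Q_\theta\omega$, so the two minimizers agree.

Equation (7) is preserved by tensor products, which proves the factorization. For every $\theta\in[0,1]$, it also gives
$$Q_\theta\zeta_B\ge Q_\theta\zeta_B^{1+\theta}=\operatorname{Tr}_{AR}\big[\zeta_R^{\theta-1}|x\rangle\langle x|\big]\ge x_B\ge\mu^2I,$$
and similarly $Q_\theta\zeta_R\ge x_R\ge\mu^2I$. Maximally mixed states in (4) give $Q_\theta\le1/\mu$. This proves the eigenvalue bound. The infimum can therefore be restricted to one compact set of invertible pairs, which gives continuity. ∎

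Define

$$
E(\psi,q)=\max_{0\le\theta\le1}\{\theta q-\ln Q_\theta\}.\tag{8}
$$

By (6), $E(\psi^{\otimes n},-nr)=nE_{\rm sc}(r)$.

**Lemma 2.2 (Optimal tilt).** *Let $\theta$ attain (8), let $\zeta$ be its tilted state, and put $q_0=H(B)_\zeta-H(R)_\zeta$. Then $q=q_0$ if $0<\theta<1$, $q\le q_0$ if $\theta=0$, and $q\ge q_0$ if $\theta=1$.*

*Proof.* The function $t\mapsto tq-\ln\langle x|\zeta_R^{t-1}\zeta_B^{-t}|x\rangle$ is at most $E(\psi,q)$ on $[0,1]$, with equality at $t=\theta$. Its derivative there is $q-q_0$. ∎

Write $\sigma=\zeta_R$ and $\omega=\zeta_B$. The centered information density is the operator $S=\ln\sigma-\ln\omega-q_0$. We define

$$
V=\|S\zeta\|^2,\qquad W_R=\tfrac12\big\|[\zeta_{AB}^{1/2},\ln\zeta_B]\big\|_2^2,\qquad W_B=\tfrac12\big\|[\zeta_{AR}^{1/2},\ln\zeta_R]\big\|_2^2.\tag{9}
$$

The subscripts refer to the cuts $R:AB$ and $B:AR$. All three quantities are additive over tensor products. The number $W_R$ is also the skew information of $\ln\zeta_{AB}-\ln\zeta_B$ in the state $\zeta_{AB}$, with the logarithm set to zero on the kernel. The variance of this observable is $V$, and skew information never exceeds variance. Thus $W_R\le V$, and likewise $W_B\le V$.

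### C. Windows and auxiliary results

In this subsection, and in all later estimates involving $S$, we assume that $\zeta=\zeta_1\otimes\cdots\otimes\zeta_n$. We also assume that the $B$ and $R$ marginals of every factor are at least $e^{-\ell}I$, where $\ell\ge1$. In the state $\zeta$, the observable $S$ is then a sum of independent centered variables, each with values in an interval of length $2\ell$.

**Proposition 2.3 (Berry–Esseen [19]).** *Let $X$ be a sum of independent centered variables bounded by $2\ell$, with total variance $V>0$. For every interval $J$, $\Pr[X\in J]$ differs from the $\mathcal N(0,V)$ measure of $J$ by at most $4\ell/\sqrt V$.*

The standard normal density is at most $0.4$ everywhere and at least $0.24$ on $[-1,1]$. Two bounds follow:

$$
\mathbb E\,\frac1{1+(X-s)^2/b^2}\lesssim\frac1{1+\sqrt V/b}\qquad(b\ge\ell,\ s\in\mathbb R),\tag{10}
$$

$$
\Pr[X\in J]\ge\frac{|J|}{10\sqrt V}\qquad\big(J\subseteq[-\sqrt V,\sqrt V],\ |J|\ge40\ell\big).\tag{11}
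$$

Bound (10) holds trivially when $V=0$.

A *window* of scale $b$ and center $s$ is a real function that vanishes outside $[s-b,s+b]$ and has Lipschitz constant at most $1/b$. An example is the *tent* $\tau(t)=[1-|t-s|/b]_+$. Let $u$ be a random variable with density $b[1-b|u|]_+$. The associated Fejér kernel is

$$
g(t)=\mathbb E_u\,e^{iu(t-s)}=\left(\frac{\sin((t-s)/2b)}{(t-s)/2b}\right)^2.\tag{12}
$$

Note that $|u|\le1/b$ and that the density of $u$ is at most $b$. For a given scale, put
$$\Lambda=1+\sqrt V/b,\qquad\Lambda_R=1+\sqrt{W_R}/b,\qquad\Lambda_B=1+\sqrt{W_B}/b.$$

**Lemma 2.4 (Windows).** *Let $f$ be a window of scale $b$ and center $s$. For every norm invariant under unitaries $U_B\otimes U_R$ and every vector $v$,*

$$
\|f(S)v\|\le2\|v\|,\qquad\|f(S)v\|\le6\|g(S)v\|.\tag{13}
$$

*Moreover, $\frac12e^{-\gamma(t-s+b)}\tau(t)$ and $\frac12e^{\gamma(t-s-b)}\tau(t)$ are windows for every $\gamma\ge0$.*

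*Proof.* Write $f(t)=\int\hat f(u)e^{iut}du$. Each $e^{iuS}$ is a product of unitaries on $B$ and $R$, so $\|f(S)v\|\le\|\hat f\|_1\|v\|$. The norm $\|\hat f\|_1$ is invariant under dilation. For $b=1$, Cauchy–Schwarz and Plancherel give $\|\hat f\|_1^2\le\frac12(\|f\|_2^2+\|f'\|_2^2)\le2$.

On $[s-b,s+b]$ we have $g\ge0.9$ and $|g'|\le1/b$. Hence $f/(3g)$, extended by zero, is a window. This gives the second bound. The last claim follows by differentiating, using $\tau(t)\le(t-s+b)/b$ and $ye^{-y}\le1$, and then reflecting. ∎

Put $\varrho=\zeta_{AB}$ and $h=\ln\omega$. Use the Schmidt decomposition of $\zeta$ to identify $R$ with the dual of $\operatorname{supp}\varrho$. Vectors then become matrices on $AB$, with $\zeta$ becoming $\varrho^{1/2}$ and $\|\cdot\|_{p,R}$ the Schatten $p$-norm. Operators on $B$ act on the left, and $\sigma^z$ acts as right multiplication by $\varrho^z$. Up to a phase, $e^{iuS}\zeta$ becomes

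$$
Z_u=e^{-iuh}\varrho^{1/2+iu}=\bigotimes_jZ_{j,u}.\tag{14}
$$

Let $\varrho_j,h_j,V_j,W_j$ be the values of $\varrho,h,V,W_R$ for $\zeta_j$. Define $\chi_j(t)=\operatorname{Tr}[\varrho_j^{1+it}e^{-ith_j}]$, so that $\langle Z_{j,u'},Z_{j,u}\rangle=\chi_j(u-u')$.

**Lemma 2.5 (Single-factor estimates).** *For $|t|\le1/(2\ell)$,*

$$
\tfrac12V_jt^2\le1-|\chi_j(t)|^2\le V_jt^2\le\tfrac14,\tag{15}
$$

$$
\big\|[h_j,\varrho_j^{1/2+it}]\big\|_2\le2\sqrt{W_j},\tag{16}
$$

$$
\big\|\varrho_j^{1/4}e^{ith_j}\varrho_j^{1/4}\big\|_2^2\le1-\tfrac12W_jt^2.\tag{17}
$$

*Proof.* We use $y^2/4\le1-\cos y\le y^2/2$ for $|y|\le1$. If $X,X'$ are independent copies of the $j$th summand of $S$, then $|\chi_j(t)|^2=\mathbb E\cos t(X-X')$ and $V_j\le\ell^2$. This gives (15).

The map $a\mapsto a^{1+2it}$ on $[0,\infty)$ has Lipschitz constant $|1+2it|\le\sqrt2$. Comparing entries in an eigenbasis of $\varrho_j$ gives (16).

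In an eigenbasis of $h_j$, with eigenvalues $\lambda_k$, the left side of (17) is $\sum_{k,l}|(\varrho_j^{1/2})_{kl}|^2\cos t(\lambda_k-\lambda_l)$. The weights sum to one, and $\sum_{k,l}|(\varrho_j^{1/2})_{kl}|^2(\lambda_k-\lambda_l)^2=2W_j$. ∎

## III. Quantum state merging and the order of the fidelity

Let $\Phi_K$ be the maximally entangled state of Schmidt rank $K$. A merging protocol is a bipartite channel $\mathcal N$ that maps Alice's $AK_A$ to $L_A$ and Bob's $BK_B$ to $\hat ABL_B$. Its fidelity is
$$\langle\psi_{\hat ABR}\otimes\Phi_L|\,(\mathcal N\otimes\mathrm{id}_R)(\psi_{ABR}\otimes\Phi_K)\,|\psi_{\hat ABR}\otimes\Phi_L\rangle,$$
and its gain is $\ln L-\ln K$, the negative of its net cost.

The protocol is *one-way* if Alice applies an instrument and Bob applies a channel that depends on her outcome. It is *PPT* if $\mathsf T\circ\mathcal N\circ\mathsf T$ is a channel, where $\mathsf T$ transposes Bob's systems. Two-way LOCC and separable protocols lie between these classes. Let $F^\to(\psi,q)$ and $F^{\rm PPT}(\psi,q)$ be the suprema of the fidelity over the two classes, over all $K,L$ with gain at least $q$. The quantity in (1) is $F_n=F^\to(\psi^{\otimes n},-nr)$.

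**Theorem 3.1 (Exact order of the fidelity).** *Let $\psi=\psi_1\otimes\cdots\otimes\psi_n$ be a product of finite-dimensional tripartite pure states. Assume that all nonzero eigenvalues of the $B$ and $R$ marginals of each $\psi_j$ are at least $\mu>0$. Let $q\in\mathbb R$, let $\theta$ attain (8), and put $\delta=\min\{\theta,1-\theta\}$. With $V,W_R,W_B$ evaluated at the tilted state of $\psi$, set*

$$
\Pi=\frac{(1+\delta\sqrt{W_R})^{1-\theta}(1+\delta\sqrt{W_B})^{\theta}}{(1+\delta\sqrt V)^2}.\tag{18}
$$

*Then*

$$
\boxed{\;C^{-1}\,\Pi\,e^{-E(\psi,q)}\le F^\to(\psi,q)\le F^{\rm PPT}(\psi,q)\le C\,\Pi\,e^{-E(\psi,q)}\;}\tag{19}
$$

*with $C=(2/\mu)^{O(1)}$. In particular, $C$ does not depend on $n$ or $q$.*

**Corollary 3.2 (Fixed rate).** *Let $\psi$ be a finite-dimensional pure state and $r<H(A|B)_\psi$. Let $\alpha$ attain (1), and let $\zeta$ be the tilted state of $\psi$ at $\theta=2(\alpha-1)/\alpha$. Then $\alpha>1$, and both $F^\to(\psi^{\otimes n},-nr)$ and $F^{\rm PPT}(\psi^{\otimes n},-nr)$ are $\Theta(n^{-\kappa}e^{-nE_{\rm sc}(r)})$, with $\kappa$ given by Table I.*

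The upper bound is proved in Section IV and the lower bound in Section V. Both reduce to estimates of $N_{q_0}(\xi)$, where

$$
\xi=\sigma^{1/2}e^{-\theta S/2}\zeta=e^{q_0/2}\omega^{1/2}e^{(1-\theta)S/2}\zeta=Q_\theta^{-1/2}e^{\theta q_0/2}x.\tag{20}
$$

Exchanging $B$ with $R$ and $\theta$ with $1-\theta$ sends $q_0,S,\xi$ to $-q_0,-S,e^{-q_0/2}\xi$. It leaves the values of $N_{q_0}(\xi)$ and $\Pi$ unchanged. We may therefore assume $\theta\le1/2$ when comparing these two numbers.

## IV. Converse

**Lemma 4.1 (One-shot converse).** *For every pure state and every $q$, $F^{\rm PPT}(\psi,q)\le N_q(x)^2$.*

*Proof.* Let $\Omega=\psi_R^{-1/2}\psi_{\hat ABR}$, whose Schmidt coefficients all equal one. Fix a PPT protocol of gain at least $q$, and define a seminorm $p$ by
$$p(v)^2=\langle\Omega\otimes\Phi_L|(\mathcal N\otimes\mathrm{id}_R)(|v\rangle\langle v|\otimes\Phi_K)|\Omega\otimes\Phi_L\rangle.$$
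The channel does not act on $R$, so its fidelity is $p(x)^2$.

If $v=v'_{AB}\otimes v''_R$ is a product of unit vectors, then $\langle v''|\Omega\rangle$ is a unit vector, and $p(v)\le1$. If $v=v'_{AR}\otimes v''_B$ is a product of unit vectors, the PPT property gives
$$p(v)^2\le\big\|\mathsf T(|\Omega\rangle\langle\Omega|\otimes\Phi_L)\big\|_\infty\big\|\mathsf T(|v\rangle\langle v|\otimes\Phi_K)\big\|_1=K/L\le e^{-q}.$$
Schmidt decomposition now gives $p(v)\le\|v\|_{1,R}$ and $p(v)\le e^{-q/2}\|v\|_{1,B}$ for all $v$. Hence $p(x)\le N_q(x)$. ∎

**Lemma 4.2 (Trace norm of a window).** *If $f$ is a window of scale $b\ge40\ell$, then*
$$\|\sigma^{1/2}f(S)\zeta\|_{1,R}\lesssim\frac{\sqrt{\Lambda_R}}\Lambda,\qquad\|\omega^{1/2}f(S)\zeta\|_{1,B}\lesssim\frac{\sqrt{\Lambda_B}}\Lambda.$$

*Proof.* By symmetry we treat only $R$, and by (13) we may replace $f$ by $g$. Let $U$ be the matrix of $g(S)\zeta$. By (12) and (14), it is an average of the matrices $Z_u$ multiplied by phases. We must bound $\|U\varrho^{1/2}\|_1$.

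We first show that

$$
\|[h,U]\|_2^2\lesssim W_R/\Lambda.\tag{21}
$$

Put $D_{j,u}=[h_j,Z_{j,u}]$ and $t=u-u'$. Then $\|D_{j,u}\|_2\le2\sqrt{W_j}$ by (16), and $\langle Z_{j,u},D_{j,u}\rangle=0$ by cyclicity of the trace. So only the component of $Z_{j,u'}$ orthogonal to $Z_{j,u}$ contributes to the next inner product, and (15) gives
$$|\langle Z_{j,u'},D_{j,u}\rangle|\le2|t|\sqrt{V_jW_j}.$$
The product rule yields
$$
\begin{aligned}
\langle[h,Z_{u'}],[h,Z_u]\rangle={}&\sum_j\langle D_{j,u'},D_{j,u}\rangle\prod_{m\ne j}\chi_m(t)\\
&+\sum_{j\ne k}\langle D_{j,u'},Z_{j,u}\rangle\langle Z_{k,u'},D_{k,u}\rangle\prod_{m\ne j,k}\chi_m(t).
\end{aligned}
$$
By (15), each product is at most $\frac43e^{-Vt^2/4}$ in modulus. Since $(\sum_j\sqrt{V_jW_j})^2\le VW_R$, the modulus of the whole expression is
$$\lesssim W_R(1+Vt^2)e^{-Vt^2/4}\lesssim W_Re^{-Vt^2/8}.$$
Averaging over independent $u,u'$, whose densities are at most $b$, proves (21).

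Now define the observable $M=\sum_j(\ln\varrho_j-h_j)-q_0$ on $AB$, with $\ln\varrho_j=0$ on the kernel of $\varrho_j$. In the state $\varrho$, it is a sum of independent centered variables bounded by $2\ell$, with variance $V$. Put $b'=b+\sqrt{W_R}=b\Lambda_R$ and $P=I+i(M-s)/b'$. By (10),
$$\|P^{-1}\varrho^{1/2}\|_2^2\lesssim\frac{b'}{b'+\sqrt V}\le\frac{\Lambda_R}\Lambda.$$

The matrix of $(S-s)g(S)\zeta$ is $U\ln\varrho-hU-(q_0+s)U$, which equals $U(M-s)-[h,U]$. Therefore
$$\|UP\|_2\le\|g(S)\zeta\|+\frac{\|(S-s)g(S)\zeta\|}b+\frac{\|[h,U]\|_2}{b'}\lesssim\Lambda^{-1/2}.$$
Here we used $g(t)\le5/(1+(t-s)^2/b^2)$ together with (10) for the first two terms, and (21) for the third. Finally, $\|U\varrho^{1/2}\|_1\le\|UP\|_2\|P^{-1}\varrho^{1/2}\|_2$. ∎

**Theorem 4.3 (Upper bound on the norm).** *Under the assumptions of Section II C, $N_{q_0}(\xi)^2\le e^{O(\ell)}\Pi$ for every $\theta\in(0,1)$.*

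*Proof.* Assume $\theta\le1/2$ and take $b=40\ell/\theta$. At this scale,

$$
\Lambda_R^{1-\theta}\Lambda_B^\theta/\Lambda^2\ \text{ and }\ \Pi\ \text{ agree within a factor }(40\ell)^2.\tag{22}
$$

Let $s=\ln(\Lambda_R/\Lambda_B)$. For $m\in\mathbb Z$, let $\tau_m$ be the tent of scale $b$ centered at $s+mb$. These tents sum to one. The two expressions for $\xi$ in (20), the last part of Lemma 2.4, and Lemma 4.2 give
$$
\begin{aligned}
\|\tau_m(S)\xi\|_{1,R}&\lesssim e^{-\theta(s+(m-1)b)/2}\sqrt{\Lambda_R}/\Lambda,\\
e^{-q_0/2}\|\tau_m(S)\xi\|_{1,B}&\lesssim e^{(1-\theta)(s+(m+1)b)/2}\sqrt{\Lambda_B}/\Lambda.
\end{aligned}
$$
In (3), put the terms with $m\ge0$ in $v_0$ and the others in $v_1$. Both geometric series have ratio at most $e^{-20\ell}$, so
$$N_{q_0}(\xi)\lesssim e^{20\ell}\,\frac{e^{-\theta s/2}\sqrt{\Lambda_R}+e^{(1-\theta)s/2}\sqrt{\Lambda_B}}\Lambda.$$
Each term in the numerator equals $(\Lambda_R^{1-\theta}\Lambda_B^\theta)^{1/2}$. Now apply (22). ∎

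## V. Achievability

We first turn the norm into a protocol. We then bound the norm from below with a test vector built from a single window.

### A. A protocol with random phases

**Proposition 5.1 (One-shot achievability).** *For every pure state and all $K,L$, some one-way protocol with these Schmidt ranks has fidelity at least $\frac12N_{\ln(L/K)}(x)^2$. Hence $F^\to(\psi,q)\ge\frac12N_q(x)^2$.*

*Proof.* Let $\varepsilon_{alk}$ be independent and uniform on $\{\pm1,\pm i\}$. Alice applies the instrument with outcome $\varepsilon$ and Kraus operator
$$\sqrt{\Pr(\varepsilon)/L}\,\sum_{a,l,k}\varepsilon_{alk}|l\rangle\langle a,k|.$$
It is trace preserving because the variables $\varepsilon_{alk}$ are orthonormal.

For $v=\sum_a|a\rangle\otimes v_a$, regard $v_a$ as an $|R|\times|B|$ matrix and put $G(v)=\sum\varepsilon_{alk}|l\rangle\langle k|\otimes v_a$. After the measurement, the coefficient matrix across $L_AR:K_BB$ is $\sqrt{\Pr(\varepsilon)/(KL)}\,G(\psi)$. The target has marginal $I_L/L\otimes\psi_R$. By Uhlmann's theorem, Bob can attain total fidelity at least

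$$
F_0=\frac{\mathbb E\|G(x)\|_1^2}{KL^2}.\tag{23}
$$

We bound $F_0$ by the truncation argument of [14]. For a random matrix $Z$ with blocks $Z_{lk}$, define a vector $\pi(Z)$ by
$$\pi(Z)_a=\frac1{L\sqrt K}\sum_{l,k}\mathbb E[\bar\varepsilon_{alk}Z_{lk}].$$
Then
$$|\langle\pi(Z)|x\rangle|=\frac{|\mathbb E\operatorname{Tr}Z^\dagger G(x)|}{L\sqrt K}\le\sqrt{F_0}\,\max_\varepsilon\|Z\|_\infty.$$
The operator Cauchy–Schwarz inequality in $(l,k)$ and Bessel's inequality in $a$ give

$$
\sum_a\pi(Z)_a\pi(Z)_a^\dagger\le\frac{\mathbb E\operatorname{Tr}_LZZ^\dagger}L,\qquad\sum_a\pi(Z)_a^\dagger\pi(Z)_a\le\frac{\mathbb E\operatorname{Tr}_KZ^\dagger Z}L.\tag{24}
$$

Let $y$ attain (3) for $x$ at $q=\ln(L/K)$, and put $Y=G(y)/\sqrt K$. Then $\pi(Y)=y$, $\mathbb EYY^\dagger\le I$, and $\mathbb EY^\dagger Y\le I$. Writing $Y=\sum_\nu\varepsilon_\nu Y_\nu$, we find
$$\mathbb E(YY^\dagger)^2=\Big(\sum_\nu Y_\nu Y_\nu^\dagger\Big)^2+\sum_{\nu\ne\nu'}Y_\nu Y_{\nu'}^\dagger Y_{\nu'}Y_\nu^\dagger\le2I,$$
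and similarly $\mathbb E(Y^\dagger Y)^2\le2I$.

Cap the singular values of $Y$ at $1/\sqrt2$, obtaining $Y'$, and let $Y''=Y-Y'$. Since $[t-1/\sqrt2]_+^2\le t^4/8$, both $\mathbb EY''Y''^\dagger$ and $\mathbb EY''^\dagger Y''$ are at most $I/4$. By (24), $2\pi(Y'')$ is feasible. Thus
$$N_q(x)\le|\langle\pi(Y')|x\rangle|+|\langle\pi(Y'')|x\rangle|\le\sqrt{F_0/2}+\tfrac12N_q(x),$$
which gives $F_0\ge\frac12N_q(x)^2$. For general $q$, let $\ln(L/K)$ decrease to $q$. ∎

### B. The fourth moment of a window

**Lemma 5.2.** *If $f$ is a window of scale $b\ge40\ell$, then*
$$\|\sigma^{-1/4}f(S)\zeta\|_{4,R}^4\lesssim\frac1{\Lambda\Lambda_R},\qquad\|\omega^{-1/4}f(S)\zeta\|_{4,B}^4\lesssim\frac1{\Lambda\Lambda_B}.$$

*Proof.* Again we treat $R$ and replace $f$ by $g$. The matrix of $\sigma^{-1/4}g(S)\zeta$ is an average of $Y_u=e^{-iuh}\varrho^{1/4+iu}$ multiplied by phases. The fourth power of its norm is therefore at most
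$$\mathbb E\,\big|\operatorname{Tr}Y_{u_1}^\dagger Y_{u_2}Y_{u_3}^\dagger Y_{u_4}\big|,$$
where $u_1,\dots,u_4$ are independent copies of $u$. Put $a=u_3-u_4$, $t=u_2-u_3$, and $c=u_1-u_2+u_3-u_4$. All three are at most $1/(10\ell)$ in modulus. The trace equals $\prod_j\Xi_j$, where
$$\Xi_j=\operatorname{Tr}\big[\varrho_j^{1/2-i(c+t)}e^{i(c-a)h_j}\varrho_j^{1/2+it}e^{iah_j}\big].$$

We bound $d_j=\sqrt{1-|\Xi_j|^2}$ from below in two ways. First, Cauchy–Schwarz gives
$$|\Xi_j|\le\|\varrho_j^{1/4}e^{i(c-a)h_j}\varrho_j^{1/4}\|_2\,\|\varrho_j^{1/4}e^{iah_j}\varrho_j^{1/4}\|_2.$$
By (17), $d_j\ge|a|\sqrt{W_j/2}$.

Second, consider the three matrices of unit Hilbert–Schmidt norm
$$X_1=\varrho_j^{1/2+i(c+t)},\qquad X_2=e^{i(c-a)h_j}\varrho_j^{1/2+it}e^{iah_j},\qquad X_3=e^{ich_j}\varrho_j^{1/2+it}.$$
Since $\Xi_j=\langle X_1,X_2\rangle$, the distance from $X_2$ to the line $\mathbb CX_1$ is $d_j$. Since $\langle X_1,X_3\rangle=\chi_j(-c)$, the distance from $X_3$ to this line is at least $|c|\sqrt{V_j/2}$ by (15). Differentiating in $a$ and using (16) gives $\|X_2-X_3\|_2\le2|a|\sqrt{W_j}$. Hence
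$$d_j\ge|c|\sqrt{V_j/2}-2|a|\sqrt{W_j}.$$

Together, the two bounds give $W_ja^2+V_jc^2\le(2+(4+\sqrt2)^2)d_j^2\le32d_j^2$. It follows that
$$\prod_j|\Xi_j|\le\exp\Big(-\frac{W_Ra^2+Vc^2}{64}\Big).$$
Average first over $u_1$, which enters only through $c$. This gives a factor $\lesssim1/\Lambda$, uniformly in the other variables. Averaging over $u_4$ then gives a factor $\lesssim1/\Lambda_R$. ∎

### C. Local truncation

The next lemma uses the contraction of [15]. It acts on one system, so the two constraints in (3) can be imposed without interfering with each other.

**Lemma 5.3.** *For every vector $y$, every $\sigma>0$ on $R$, and every $\eta>0$, there is a contraction $T$ on $R$ with*
$$\|Ty\|_{\infty,R}^2\le\eta,\qquad\|\sigma^{1/2}(I-T)y\|^2\le\frac{\|\sigma^{1/4}y\|_{4,R}^4}{4\eta}.$$

*Proof.* Put $\rho=\sigma^{1/2}y_R\sigma^{1/2}/\eta$ and $T=(\sigma+\rho)^{-1/2}\sigma^{1/2}$. Then $TT^\dagger\le I$ and $Ty_RT^\dagger\le\eta I$.

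With $D=(\sigma+\rho)^{1/2}-\sigma^{1/2}$, we have $\sigma^{1/2}(I-T)=DT$. Thus $\|\sigma^{1/2}(I-T)y\|^2\le\eta\operatorname{Tr}D^2$. The square root is operator monotone and operator concave, so $0\le D\le D'$, where $D'$ is its derivative at $\sigma$ in the direction $\rho$. In an eigenbasis of $\sigma$, $D'_{kl}=\rho_{kl}/(\sqrt{\sigma_k}+\sqrt{\sigma_l})$. Therefore
$$\operatorname{Tr}D^2\le\operatorname{Tr}D'^2\le\tfrac14\|\sigma^{-1/4}\rho\sigma^{-1/4}\|_2^2=\frac{\|\sigma^{1/4}y\|_{4,R}^4}{4\eta^2}.\qquad∎$$

### D. The achievability proof

**Theorem 5.4 (Lower bound on the norm).** *Under the assumptions of Section II C, $N_{q_0}(\xi)^2\ge e^{-O(\ell)}\Pi$ for every $\theta\in[0,1]$.*

*Proof.* Assume $\theta\le1/2$. We repeatedly use $\sigma^{1/2}=e^{q_0/2}\omega^{1/2}e^{S/2}$.

*Case 1: $\theta\sqrt V\ge160\ell$.* Take $b=40\ell/\theta$, so that $80\le b\le\sqrt V/4$. Let $\tau$ be the tent of scale $b$ centered at
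$$s=3b+\ln(\Lambda_R/\Lambda_B),$$
and set
$$\phi=\tau(S)\zeta,\qquad p=\|\phi\|^2,\qquad x^0=\sigma^{1/2}\phi,\qquad y^0=\sigma^{-1/2}\phi.$$
Since $|\ln(\Lambda_R/\Lambda_B)|\le\ln\Lambda\le\sqrt V/80$, the interval $[s-b/2,s+b/2]$ lies in $[-\sqrt V,\sqrt V]$. On this interval $\tau\ge1/2$, so (11) gives

$$
\langle x^0|y^0\rangle=p\ge\frac1{40\Lambda}.\tag{25}
$$

By Lemmas 2.4 and 5.2, there is an absolute constant $c_0$ such that
$$\|\sigma^{1/4}y^0\|_{4,R}^4\le\frac{4c_0}{\Lambda\Lambda_R},\qquad\|\omega^{1/4}e^{q_0/2}y^0\|_{4,B}^4\le\frac{4c_0\,e^{-2(s-b)}}{\Lambda\Lambda_B}.$$
Put $\eta=16c_0/(p\Lambda\Lambda_R)$. Apply Lemma 5.3 on $R$ to $(y^0,\sigma)$ and on $B$ to $(e^{q_0/2}y^0,\omega)$. This gives contractions $T_R$ and $T_B$. For $y=T_RT_By^0$, the vector $y/\sqrt\eta$ is feasible at $q_0$.

To estimate the loss in overlap, write $I-T_RT_B=(I-T_R)T_B+(I-T_B)$. For the first term, use $x^0=\sigma^{1/2}\phi$. For the second, use $x^0=e^{q_0/2}\omega^{1/2}e^{S/2}\phi$ and $\|e^{S/2}\phi\|^2\le e^{s+b}p$. Then
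$$
\begin{aligned}
|\langle x^0|y^0-y\rangle|&\le\|\phi\|\,\|\sigma^{1/2}(I-T_R)y^0\|+\|e^{S/2}\phi\|\,\|\omega^{1/2}(I-T_B)e^{q_0/2}y^0\|\\
&\le\sqrt{\frac{c_0p}{\eta\Lambda}}\Big(\Lambda_R^{-1/2}+e^{(3b-s)/2}\Lambda_B^{-1/2}\Big)=\frac p2.
\end{aligned}
$$
Together with (25), this gives
$$N_{q_0}(x^0)^2\ge\frac{p^2}{4\eta}\gtrsim\frac{\Lambda_R}{\Lambda^2}.$$

Finally, $x^0=e^{\theta S/2}\tau(S)\xi$, so Lemma 2.4 gives $N_{q_0}(x^0)\le4e^{\theta(s+b)/2}N_{q_0}(\xi)$. Hence
$$N_{q_0}(\xi)^2\gtrsim e^{-160\ell}\,\frac{\Lambda_R^{1-\theta}\Lambda_B^\theta}{\Lambda^2},$$
and (22) finishes this case.

*Case 2: $\theta\sqrt V<160\ell$.* Since $W_R,W_B\le V$, we have $\Pi\le1$. It is enough to show $N_{q_0}(\xi)\ge e^{-O(\ell)}$.

If $\sqrt V\ge80\ell$, let $\tau$ be the tent supported on $[0,2\sqrt V]$. Applying (11) to $[\sqrt V/2,\sqrt V]$ gives $\langle\zeta|\tau(S)|\zeta\rangle\ge1/40$. If $\sqrt V<80\ell$, let $\tau$ be the tent supported on $[-160\ell,160\ell]$. Then $\langle\zeta|\tau(S)|\zeta\rangle\ge1-\sqrt V/(160\ell)\ge1/2$. In both situations, every $t$ in the support of $\tau$ satisfies $t\ge-160\ell$ and $\theta t\le320\ell$.

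Take $y=\sigma^{-1/2}\tau(S)\zeta$. Since $\|\sigma^{-1/2}\zeta\|_{\infty,R}=\|\omega^{-1/2}\zeta\|_{\infty,B}=1$, Lemma 2.4 gives
$$\|y\|_{\infty,R}\le2,\qquad e^{q_0/2}\|y\|_{\infty,B}=\|e^{-S/2}\tau(S)\omega^{-1/2}\zeta\|_{\infty,B}\le4e^{80\ell}.$$
Also $\langle y|\xi\rangle=\langle\zeta|e^{-\theta S/2}\tau(S)|\zeta\rangle\ge e^{-160\ell}/40$. The claim follows from (3). ∎

*Proof of Theorem 3.1.* By Lemma 2.1, the tilted state satisfies the assumptions of Section II C with $\ell=1+3\ln(1/\mu)$. By Lemma 4.1 and Proposition 5.1, both fidelities lie between $\frac12N_q(x)^2$ and $N_q(x)^2$. It remains to compare $e^{E(\psi,q)}N_q(x)^2$ with $\Pi$.

If $0<\theta<1$, Lemma 2.2 gives $q=q_0$, and (20) gives $e^{E(\psi,q)}N_q(x)^2=N_{q_0}(\xi)^2$. Theorems 4.3 and 5.4 apply.

At the endpoints, $\Pi=1$. If $\theta=0$, then $q\le q_0$ and $\|x\|_{1,R}^2=Q_0=1$. If $\theta=1$, then $q\ge q_0$ and $\|x\|_{1,B}^2=Q_1$. In both cases, (3) and the monotonicity properties stated after it give
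$$N_{q_0}(\xi)^2\le e^{E(\psi,q)}N_q(x)^2\le1.$$
Theorem 5.4 bounds the left side from below. All constants are $e^{O(\ell)}=(2/\mu)^{O(1)}$. ∎

*Proof of Corollary 3.2.* Additivity turns (19) into (2). Since $-r>H(B)_\psi-H(R)_\psi$, Lemma 2.2 excludes $\theta=0$. If $\theta=1$, then $\Pi=1$.

Let $0<\theta<1$. If $V=0$, then $S\zeta=0$, and (20) gives $x\propto\zeta_R^{1/2}\zeta$. By the uniqueness in Lemma 2.1 at $\theta=0$, this forces $\zeta=\psi$. Lemma 2.2 then gives $r=H(A|B)_\psi$, a contradiction. So $V>0$, and (2) yields
$$\kappa=1-\frac{1-\theta}2\,\mathbf 1[W_R>0]-\frac\theta2\,\mathbf 1[W_B>0].$$
By (9), $W_R=0$ exactly when $[\zeta_{AB},\zeta_B]=0$, and $W_B=0$ exactly when $[\zeta_{AR},\zeta_R]=0$. Substituting $\theta=2-2/\alpha$ gives Table I. ∎

## VI. Conclusion and discussion

Theorem 3.1 replaces the $o(n)$ uncertainty that (1) leaves in $-\ln F_n$ by a bounded one, uniformly in the rate. In particular, it covers rates that tend to $H(A|B)_\psi$ and the transition to the linear part of the exponent. Since $(1+\delta\sqrt V)^{-2}\le\Pi\le(1+\delta\sqrt V)^{-1}$, the finite-block converse of [4] has the correct order exactly when $\delta\sqrt V$ stays bounded.

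All four cases with $1<\alpha<2$ in Table I occur. By Lemma 2.2, the optimal order is interior whenever $-r$ lies strictly between the values of $q_0$ at $\theta=0$ and $\theta=1$. This interval is nonempty in each of the following examples.

- A pure state on $AR$ with unequal nonzero Schmidt coefficients, and trivial $B$, has $\kappa=1/\alpha$.
- Such a state on $AB$, with trivial $R$, has $\kappa=3/2-1/\alpha$. This is entanglement concentration.
- The tensor product of these two sources has $\kappa=1/2$.
- The state $\frac1{\sqrt2}|00\rangle_{AB}|0\rangle_R+\frac12(|11\rangle+|22\rangle)_{AB}|1\rangle_R$ has $\kappa=1$, because tilting only changes the weights of its two branches.

The theorem also sharpens the exponent of the partially smoothed conditional min-entropy in [4, Theorem A.1]. That result concerns the largest squared fidelity between $\psi_{AR}$ and an operator $\tau_{AR}\ge0$ with $\tau_R\le\psi_R$ and $\tau_{AR}\le e^{-q}\psi_R$. Substituting $\tau=\psi_R^{1/2}C\psi_R^{1/2}$ and applying Uhlmann's theorem identifies this quantity with $N_q(x)^2$. It therefore obeys the bounds (19).

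We have not determined the leading constant of the fidelity, or whether it depends on the class of protocols. The theorem also says nothing about how fast the fidelity approaches one at rates above $H(A|B)_\psi$.

## Appendix A: Strong converse exponent on separable Hilbert spaces

We remove the finite-dimensional hypothesis from (1) by finite-rank approximation, as Mosonyi did for hypothesis testing [20]. The Schmidt ranks $K,L$ remain finite. For a nonzero vector $v$, define
$$Q_\theta[v]=\inf\big\{c:\ |v\rangle\langle v|\le c\,\sigma_R^{1-\theta}\omega_B^\theta\big\}\in(0,\infty],$$
where $\sigma,\omega$ range over subnormalized states and zeroth powers are the identity. For a projection $P$, the operator Jensen inequality gives

$$
P\sigma^sP\le(P\sigma P)^s\qquad(0\le s\le1).\tag{A1}
$$

So $\sigma,\omega$ can be restricted to the supports of $v_R,v_B$. In finite dimensions, $Q_\theta[x]$ therefore agrees with (4).

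**Theorem A.1.** *For every pure state $\psi_{ABR}$ on separable Hilbert spaces and every $r\in\mathbb R$,*
$$\lim_{n\to\infty}-\frac1n\ln F^\to(\psi^{\otimes n},-nr)=\sup_{0\le\theta\le1}\{-\theta r-\ln Q_\theta[x]\},\qquad x=\psi_R^{1/2}\psi.$$

*Proof.* Call the right side $E$. On each of $A,B,R$, choose finite-rank projections $P_m$ increasing to $I$. Let $x_m$ be the result of applying all three to $x$, with $m$ large enough that $x_m\ne0$.

*Approximation.* By (A1), $Q_\theta[x_m]$ is nondecreasing in $m$ and at most $Q_\theta[x]$. Suppose its limit $c$ is finite. Choose optimizers $\sigma_m,\omega_m$, and a subsequence along which they converge weakly to subnormalized states $\sigma,\omega$. For $k\le m$, (A1) gives
$$|x_k\rangle\langle x_k|\le c\,(P_k\sigma_mP_k)^{1-\theta}(P_k\omega_mP_k)^\theta.$$
Let $m\to\infty$ and then $k\to\infty$. Both limits hold in operator norm, so $Q_\theta[x]\le c$. Hence $Q_\theta[x_m]\uparrow Q_\theta[x]$.

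Each $x_m$ is a multiple of the vector (4) of a finite-dimensional pure state, namely the state proportional to $(x_m)_R^{-1/4}x_m$. By homogeneity, Theorem 3.1 and its proof give
$$\lim_n-\frac1n\ln N_{-nr}(x_m^{\otimes n})^2=E_m:=\max_\theta\{-\theta r-\ln Q_\theta[x_m]\}.$$
The functions being maximized are continuous on $[0,1]$ and decrease with $m$. Compactness gives $E_m\downarrow E$.

*Achievability.* Alice tests the projection $P_m^{\otimes n}$ and, on success, applies the instrument of Proposition 5.1. Compressing $B$ and $R$ can only decrease the trace norm in (23). Thus $F^\to(\psi^{\otimes n},-nr)\ge\frac12N_{-nr}(x_m^{\otimes n})^2$. The limit superior in the theorem is therefore at most $E_m$ for every $m$, and so at most $E$.

*Converse.* Fix a one-way protocol. The seminorm $p$ of Lemma 4.1 is defined on vectors of finite Schmidt rank across $R:AB$, and satisfies $p(v)\le\|v\|_{1,R}$ as before. It extends continuously to all $v$ with $\|v\|_{1,R}<\infty$, and the fidelity is $p(x^{\otimes n})^2$.

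If $v$ is a unit product vector across $AR:B$, every Kraus branch of the protocol on $v\otimes\Phi_K$ has Schmidt rank at most $K$ between Bob and the rest. The Schmidt coefficients of $\Omega\otimes\Phi_L$ all equal $L^{-1/2}$, so again $p(v)^2\le K/L$. Hence $p(x_m^{\otimes n})\le N_{-nr}(x_m^{\otimes n})$.

For every feasible $y$, Hölder's inequality gives $\langle y|\sigma^{1-\theta}\omega^\theta|y\rangle\le e^{-\theta q}$. Thus $N_q(v)^2\le e^{-\theta q}Q_\theta[v]$, and
$$p(x_m^{\otimes n})^2\le e^{-nE_m}\le e^{-nE}.$$
Since $\|x\|_{1,R}=1$, the compressions $x_m^{\otimes n}$ converge to $x^{\otimes n}$ in this trace norm. The fidelity is therefore at most $e^{-nE}$. ∎
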